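# A Short Proof of the Two-Sided PAC-Bayes Bound for Exponential Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential smoothing regularizes the inverse propensity scoring (IPS) estimator used in off-policy learning (OPL). Aouali et al. (2023) established a two-sided PAC-Bayes bound for it that does not require bounded importance weights. Their proof splits the error into three terms and calls on two different PAC-Bayes theorems. We give a one-page proof from first principles, using only the inequalities of Markov and Jensen and three elementary properties of the function $u-u^2/2$. The proof also shows that the square-root term of the original bound can be deleted, and that each tail needs only one of the two second-moment terms.

## 1. Introduction

In an off-policy contextual bandit, a learner must choose a policy from interactions that were logged by another one. The risk of a candidate policy is commonly estimated by IPS (Horvitz & Thompson, 1952), often with regularized weights. Since the chosen policy depends on the data, the estimation error must be controlled for all candidates at once. PAC-Bayes theory is well suited to this task (London & Sandler, 2019; Sakhi et al., 2023).

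The main result of Aouali et al. (2023, Theorem 4.1) provides such a control for exponential smoothing. It is two-sided, it can be computed from the data, and it covers standard IPS. Its proof treats the contexts with a PAC-Bayes theorem for bounded losses, and the actions with a PAC-Bayes theorem for martingales. A simple argument has since been found for the upper bound on the risk (Sakhi et al., 2024). To our knowledge, the lower bound has only been proved by treating contexts and actions separately. We show that a single exponential moment handles the contexts, the actions and the bias together.

Section 2 fixes the setting, and Section 3 states the result. Section 4 compares the argument with earlier ones and outlines it. Appendix A traces the origin of the ingredients, and Appendix B contains the complete proof.

## 2. Background

Let $\mathcal X$ be a context space, $\mathcal A=[K]$ an action set and $\pi_0$ a known logging policy. An observation $z=(x,a,c)$ consists of a context $x\sim\nu$, an action $a\sim\pi_0(\cdot|x)$ and a cost $c\in[-1,0]$ with conditional mean $c(x,a)$. Costs may be stochastic. The logged data $\mathcal D_n=(z_i)_{i\in[n]}$ are $n$ independent copies of $z$. For a policy $\pi$ and $\alpha\in[0,1]$, the *risk* and its *exponentially smoothed* estimator are

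$$
R(\pi)=\mathbb E_{x\sim\nu,\,a\sim\pi(\cdot|x)}[c(x,a)],\qquad 
\hat R_n^\alpha(\pi)=\frac1n\sum_{i=1}^n\frac{\pi(a_i|x_i)}{\pi_0(a_i|x_i)^\alpha}\,c_i .
$$

The case $\alpha=1$ is standard IPS. The bound involves one bias term and two second-moment terms, all non-negative:

$$
\begin{aligned}
B_n^\alpha(\pi)&=1-\frac1n\sum_{i=1}^n\mathbb E_{a\sim\pi(\cdot|x_i)}\big[\pi_0(a|x_i)^{1-\alpha}\big],\\
U_n^\alpha(\pi)&=\frac1n\sum_{i=1}^n\mathbb E_{a\sim\pi_0(\cdot|x_i)}\Big[\frac{\pi(a|x_i)}{\pi_0(a|x_i)^{2\alpha}}\Big],\qquad
S_n^\alpha(\pi)=\frac1n\sum_{i=1}^n\frac{\pi(a_i|x_i)\,c_i^2}{\pi_0(a_i|x_i)^{2\alpha}} .
\end{aligned}
$$

We write $\bar V_n^\alpha=U_n^\alpha+S_n^\alpha$.

Expectations under $\pi_0(\cdot|x)$ run over its support, and $\pi_0(a|x)^{1-\alpha}$ is read as $0$ outside that support. The latter convention matters only for $\alpha=1$. It gives $B_n^1(\pi)=0$ under the usual condition for IPS that $\pi$ is absolutely continuous with respect to $\pi_0$, and it spares us from assuming that condition.

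## 3. PAC-Bayes Analysis for Exponential Smoothing

### 3.1. Elements of PAC-Bayes

Let $\mathcal H$ be a measurable space of maps $h:\mathcal X\to\mathcal A$, with $(h,x)\mapsto h(x)$ measurable. A distribution $\mathbb Q$ on $\mathcal H$ induces the policy $\pi_{\mathbb Q}(a|x)=\mathbb E_{h\sim\mathbb Q}[\mathbb I_{\{h(x)=a\}}]$. With $R(h)=\mathbb E_{x\sim\nu}[c(x,h(x))]$, we have $R(\pi_{\mathbb Q})=\mathbb E_{h\sim\mathbb Q}[R(h)]$. For a function $f(h,z)$, we denote its average over the posterior and the data by

$$
\langle f\rangle_{\mathbb Q}=\frac1n\sum_{i=1}^n\mathbb E_{h\sim\mathbb Q}[f(h,z_i)] .
$$

All we need from PAC-Bayes theory is the classical change of measure, whose short proof is included in Appendix B.1.

**Lemma 3.1.** *Let $f(h,z)$ be measurable and bounded in $h$ for each $z$, with $\mathbb E_z[e^{f(h,z)}]\le1$ for every $h$. Fix a prior $\mathbb P$ on $\mathcal H$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\mathbb Q$ satisfies*

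$$
n\langle f\rangle_{\mathbb Q}\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln\tfrac1\delta .
$$

### 3.2. Main Result

**Theorem 3.2.** *Fix $\lambda>0$, $n\ge1$, $\delta\in(0,1)$, $\alpha\in[0,1]$ and a prior $\mathbb P$ on $\mathcal H$. With probability at least $1-\delta$ over $\mathcal D_n$, every posterior $\mathbb Q$ on $\mathcal H$ satisfies both*

$$
R(\pi_{\mathbb Q})-\hat R_n^\alpha(\pi_{\mathbb Q})\le \frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln\frac2\delta}{n\lambda}+\frac\lambda2S_n^\alpha(\pi_{\mathbb Q}),\tag{1}
$$

$$
\hat R_n^\alpha(\pi_{\mathbb Q})-R(\pi_{\mathbb Q})\le B_n^\alpha(\pi_{\mathbb Q})+\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln\frac2\delta}{n\lambda}+\frac\lambda2U_n^\alpha(\pi_{\mathbb Q}).\tag{2}
$$

*In particular, on the same event,*

$$
\begin{aligned}
|R(\pi_{\mathbb Q})-\hat R_n^\alpha(\pi_{\mathbb Q})|\le{}&\sqrt{\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln\frac{4\sqrt n}\delta}{2n}}+B_n^\alpha(\pi_{\mathbb Q})\\
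&+\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln\frac4\delta}{n\lambda}+\frac\lambda2\bar V_n^\alpha(\pi_{\mathbb Q}).
\end{aligned}\tag{3}
$$

Inequality (3) is Theorem 4.1 of Aouali et al. (2023), with the same constants and the same range of parameters. It follows from (1) and (2) because its right-hand side dominates each of theirs term by term. We prove (1) and (2) in Appendix B.2.

## 4. Discussion

We first compare the proof with existing ones. We then describe the obstacle in (2) and how the proof avoids it.

### 4.1. Interpretation and Comparison to Related Work

Aouali et al. (2023) write the error as the sum of three terms.

- The fluctuation of the contexts is bounded by McAllester's inequality in the form of Maurer (2004). This rests on Pinsker's inequality and on a $2\sqrt n$ estimate for an exponential moment of the binary KL divergence.
- The conditional bias is bounded by a direct computation.
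- The fluctuation of the actions is bounded by the theorem of Haddouche & Guedj (2023), which rests on a supermartingale of Bercu & Touati (2008). Two quadratic variations must then be expanded and bounded.

The extension to other regularizations in Aouali et al. (2024) keeps the three-term decomposition and the square-root term. Our proof needs neither the decomposition nor the results just listed. The square-root term is the cost of treating the contexts separately, which explains its absence from (1) and (2).

Inequality (1) is not new: it is essentially the second-moment bound of Sakhi et al. (2024, Corollary 18). Our contribution is (2) and its proof. Short arguments in the direction of (2) are known for other estimators (Gabbianelli et al., 2024; Sakhi et al., 2024). However, their bounds contain expectations under the unknown distribution $\nu$, so they do not give the empirical bound (3).

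The proof uses the form of the smoothing only through $\pi_0^\alpha\ge\pi_0$. It therefore applies unchanged when $\pi_0^\alpha$ is replaced throughout by $g(\pi_0)$ with $g(p)\ge p$. This is the setting of Aouali et al. (2024, Corollary 2), which includes clipped propensities and implicit exploration.

### 4.2. Technical Challenges

Inequality (2) is a lower-tail bound for the weighted rewards, which are non-negative. Such tails are classically controlled by a second moment, but neither direct use of this fact suffices. Applied to the whole observation, it gives a population bias and a population second moment. Both are unknown, and the latter may be infinite. Applied conditionally on the contexts, it gives the desired terms $B_n^\alpha$ and $U_n^\alpha$, but it bounds only the risk on the observed contexts. A second concentration inequality is then needed to reach $R(\pi_{\mathbb Q})$.

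### 4.3. Sketch of Proof for Theorem 3.2

We bound the conditional exponential moment by an *affine* function of the conditional risk $c(x,h(x))$. An affine bound can be averaged over $x$ at no cost, so the contexts need no concentration inequality of their own.

To obtain it, we split the weight $w$ into two non-negative parts, $-cw$ and $(1+c)w$. The term $U_n^\alpha$ pays for the second moment of all of $w$, while the classical lower-tail argument uses only that of the first part. What remains in the exponent is at most the conditional mean of $Z-Z^2/2$, where $Z=\lambda(1+c)w$. The inequality $e^{Z-Z^2/2}\le1+Z$ then gives the affine bound, and hence (2). The same inequality applied to the first part gives (1).

## 5. Conclusion

The two-sided bound for exponential smoothing follows from two exponential moments of a single observation and a change of measure. This route also removes the square-root term and covers stochastic costs directly. Like the original bound, ours has second-moment terms that are linear in $\pi_{\mathbb Q}$ rather than quadratic. We do not address that limitation.

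## A. Related Work

### A.1. Off-Policy Evaluation

Weighting the complementary reward $1+c$ is the *mirroring trick* (Thomas et al., 2015; Karampatziakis et al., 2021; Waudby-Smith et al., 2022, Remark 3). These works build one end of a confidence interval from the observed mirrored rewards. In our proof, the mirrored variable appears only inside a moment computation, and both tails concern the same estimator $\hat R_n^\alpha$. Controlling the lower tail of a non-negative variable through $e^{-u}\le1-u+u^2/2$ is classical (Boucheron et al., 2013, Exercise 2.9).

### A.2. Off-Policy Learning

Lemma 3.1 is the standard Donsker–Varadhan step of PAC-Bayes proofs (Catoni, 2007; Alquier, 2024). Conditional bias and second-moment terms, together with the square-root term in (3), already appear in the one-sided bound of Sakhi et al. (2023) for clipped weights. The term $U_n^1$ is the pseudo-loss of Wang et al. (2024), whose guarantees also depend on the largest importance weight. A recent account of exponential smoothing is Aouali (2026, Chapter 8).

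Treating the two tails by different arguments was advocated by Gabbianelli et al. (2024) for implicit exploration. Aouali et al. (2024) suggested doing so for other regularizations as future work. The use of $\ln(1+u)\ge u-u^2/2$ to obtain an empirical second moment follows Sakhi et al. (2024). The step that we have not seen elsewhere is the chain (7) below.

## B. Proofs for Off-Policy Learning

### B.1. Proof of Lemma 3.1

Let $F(h)=\sum_{i=1}^n f(h,z_i)$. By Tonelli's theorem and independence, $\mathbb E_{\mathbb P}[e^{F}]$ has mean at most $1$ over $\mathcal D_n$. By Markov's inequality, it is at most $1/\delta$ with probability at least $1-\delta$.

On this event, take any $\mathbb Q$ with $D_{\rm KL}(\mathbb Q\|\mathbb P)<\infty$, as the claim is otherwise trivial. With $q=d\mathbb Q/d\mathbb P$, Jensen's inequality gives

$$
n\langle f\rangle_{\mathbb Q}-D_{\rm KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\Big[\ln\frac{e^F}{q}\Big]\le\ln\mathbb E_{\mathbb Q}\Big[\frac{e^F}{q}\Big]\le\ln\mathbb E_{\mathbb P}[e^F]\le\ln\frac1\delta .\qquad\square
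$$

### B.2. Proof of Theorem 3.2

Let $\psi(u)=u-u^2/2$. For $u,v\ge0$,

$$
\text{(a)}\ \ e^{\psi(u)}\le1+u,\qquad
\text{(b)}\ \ e^{-u}\le1-\psi(u),\qquad
\text{(c)}\ \ \psi(u+v)\le\psi(u)+\psi(v).\tag{4}
$$

For (a) and (b), integrate $1-t\le1/(1+t)$ and $1-t\le e^{-t}$ over $[0,u]$. In (c), the right side exceeds the left by $uv$.

Fix $h\in\mathcal H$ and consider one observation $z=(x,a,c)$. Write $\mathbb E_x$ for the conditional expectation given $x$, and set

$$
w=\frac{\mathbb I_{\{h(x)=a\}}}{\pi_0(a|x)^\alpha},\qquad Y=-\lambda c\,w,\qquad Z=\lambda(1+c)\,w,\qquad T=\mathbb E_x[\psi(\lambda w)] .
$$

Given $x$, these variables are bounded. Moreover $Y,Z\ge0$ and $Y+Z=\lambda w$. The weight $w$ vanishes unless $a=h(x)$, and $\mathbb E_x[w]=\pi_0(h(x)|x)^{1-\alpha}\le1$. Hence

$$
\mathbb E[Y]\le-\lambda R(h),\qquad \mathbb E[Z]\le\lambda(1+R(h)).\tag{5}
$$

**Two exponential moments.** By (a) and (5),

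$$
\mathbb E\big[e^{\psi(Y)}\big]\le1+\mathbb E[Y]\le e^{-\lambda R(h)} .\tag{6}
$$

Next, using in turn (b), $1-t\le e^{-t}$, (c), Jensen's inequality and (a),

$$
\mathbb E_x\big[e^{T-Y}\big]\le e^{T}\big(1-\mathbb E_x[\psi(Y)]\big)\le e^{T-\mathbb E_x[\psi(Y)]}\le e^{\mathbb E_x[\psi(Z)]}\le\mathbb E_x\big[e^{\psi(Z)}\big]\le1+\mathbb E_x[Z].\tag{7}
$$

Averaging over $x$ and using (5) gives

$$
\mathbb E\big[e^{T-Y}\big]\le1+\mathbb E[Z]\le e^{\lambda(1+R(h))}.\tag{8}
$$

**Change of measure.** By (6) and (8), the functions

$$
f_1=\psi(Y)+\lambda R(h),\qquad f_2=T-Y-\lambda(1+R(h))
$$

satisfy $\mathbb E[e^{f_j}]\le1$ for every $h$. For fixed $z$ they are bounded in $h$, because $|R(h)|\le1$ and $Y,T$ depend on $h$ only through $h(x)\in[K]$. Apply Lemma 3.1 to each at level $\delta/2$. With probability at least $1-\delta$, for all $\mathbb Q$ and $j\in\{1,2\}$,

$$
\frac{\langle f_j\rangle_{\mathbb Q}}{\lambda}\le\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln\frac2\delta}{n\lambda}.\tag{9}
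$$

It remains to identify the left-hand sides, where we omit the argument $\pi_{\mathbb Q}$. The indicator in $w$ equals its own square and has $\mathbb Q$-mean $\pi_{\mathbb Q}(a|x)$. The definitions in Section 2 therefore read

$$
\langle Y\rangle_{\mathbb Q}=-\lambda\hat R_n^\alpha,\qquad 
\langle Y^2\rangle_{\mathbb Q}=\lambda^2S_n^\alpha,\qquad 
\langle T\rangle_{\mathbb Q}=\lambda(1-B_n^\alpha)-\frac{\lambda^2}2U_n^\alpha .
$$

It follows that

$$
\frac{\langle f_1\rangle_{\mathbb Q}}\lambda=R-\hat R_n^\alpha-\frac\lambda2S_n^\alpha,\qquad
\frac{\langle f_2\rangle_{\mathbb Q}}\lambda=\hat R_n^\alpha-R-B_n^\alpha-\frac\lambda2U_n^\alpha .
$$

Thus (9) is (1) for $j=1$ and (2) for $j=2$. Together they imply (3). $\square$
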